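# The Best Worst-Case Exponent of Swarm Self-Sustainability under Online Block Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm is self-sustaining when its peers jointly hold every block of the file. Menasché et al. computed the probability $A$ of this event for peers that arrive as a Poisson process, pick blocks uniformly at random, and leave on completion. For equal mean block times, their formulas show that $1-A$ decays exponentially in the mean population $m$, with exponent close to $1/2$ whatever the block time distribution. We ask how far better block selection can raise this guarantee, assuming as they do that selection does not affect download times. For independent, identically distributed block times and files with many blocks, the answer is
$$\kappa=1-\theta e^{-\theta}=0.7015\ldots,\qquad\text{where } \theta>0 \text{ solves } e^\theta=1+\theta+\theta^2 .$$
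For every file size we construct a block time distribution under which every uncoded rule has $1-A\ge e^{-\kappa m}$, even if it sees the entire history of the swarm. A variant of rarest first guarantees $1-A\le e^{-(\kappa-o(1))m}$ for all distributions as the population and the file grow. We also find the best guarantee, up to a factor $e^{o(m)}$, when block times depend on a peer's progress. An ideal code has exponent approaching one, so in the worst case every uncoded online rule needs asymptotically more than 1.42 times as many peers.

## 1. Introduction

A publisher that distributes a file through a swarm is needed whenever some block is missing from all the peers. Menasché, Rocha, de Souza e Silva, Leão, Towsley and Venkataramani [1] measured this dependence by the *self-sustainability* $A$, the fraction of time during which no block is missing. For a file of $B$ blocks, they estimated that a mean population of about $2\log(B/\delta)$ achieves $A=1-\delta$. A useful feature of this estimate is that it depends on the block download times only through their means.

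However, the estimate concerns uniform and independent block selection. Real peers react to what others hold, and a tracker could steer every download. In this paper, we determine how much such control can achieve if the guarantee must still hold for every distribution of block times. We keep the population model of [1], in which the choice of blocks does not change download times. We allow every *online* rule, meaning any rule that uses the full past but not the future.

Our main contribution is a pair of asymptotically matching bounds. Let $m$ be the mean population, and suppose that block times are independent and identically distributed. For every $B\ge2$ there is a distribution under which all online rules have $1-A\ge e^{-\kappa m}$ at every arrival rate. Conversely, a rule that does not know the distribution attains the exponent $\kappa$ as $B$ and $m$ grow. The required population thus falls from $2\log(1/\delta)$ to $1.425\ldots\log(1/\delta)$ to first order, and no further.

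We also treat block times whose distribution depends on the peer's progress. A peer holding a fraction $u$ of the file contributes $u$ to the exponent under uniform selection. Under the best online rule, its worst-case contribution is asymptotically
$$1-(1-u)\,u^{u/(1-u)} .$$
The rule that attains this value measures rarity with weights, counting a copy more heavily when its holder has downloaded less.

After a short background in §2, we set up the model in §3. We prove the lower bound in §4 and present the matching rule in §5. In §6 we derive the minimum population and compare selection with coding. The assumptions are discussed in §7 and earlier work in §8, and §9 concludes.

## 2. Block Selection Primer

A peer downloads a file one block at a time, and a selection rule decides which block comes next. Under *uniform selection*, the peer follows its own random permutation of the blocks. Under *rarest first*, used by BitTorrent [2, 3], it prefers a block with the fewest copies among its neighbors. *Global* rarest first counts copies in the whole swarm.

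Coding removes the need to choose [4]. With an *ideal code*, every download delivers a new coded block, and any $B$ coded blocks determine the file. Except in comparisons with this benchmark, all blocks in this paper are uncoded.

## 3. Model

We take the user dynamics from [1] (§3.1) and replace uniform allocation by an arbitrary rule (§3.2). In §3.3 we define the metric and the quantities that appear in our bounds.

### 3.1 User Dynamics

The file has $B\ge2$ blocks. Peers arrive as a Poisson process of rate $\lambda$ on the whole time axis. A peer is in *stage* $h$ when it holds $h$ blocks, $0\le h\le B-1$. It spends a positive time $T_h$, with finite mean $\tau_h$, in stage $h$, and it leaves upon obtaining its last block.

The block times are independent of each other and of the arrivals. The distribution of $T_h$ is the same for all peers. We call the block times *homogeneous* if this distribution is also the same for all $h$.

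The mean number of peers in stage $h$ is $\rho_h=\lambda\tau_h$. The mean population, or *coverage*, is $m=\sum_h\rho_h$. Logarithms are natural.

| Symbol | Meaning |
|---|---|
| $B$ | number of blocks |
| $\lambda$ | arrival rate |
| $T_h,\ \tau_h$ | time spent in stage $h$, and its mean |
| $\rho_h,\ m$ | mean population of stage $h$, and of the swarm |
| $A$ | self-sustainability |
| $\kappa m$ | exponent for homogeneous block times, see (2) |
| $F$ | exponent for general block times, see (5) |

*Table 1: Notation.*

### 3.2 Selection Rules

The *signature* of a peer is the set of blocks it holds. Each completed download adds one new block to the signature. A selection rule determines that block, at the latest when the download completes. As in [1], the publisher serves requests that peers cannot, so the rule does not affect the times $T_h$.

**Definition 3.1.** A rule is *online* if the signatures at each time $t$ are determined by the arrivals and completions up to $t$, together with auxiliary randomness independent of all arrivals and block times.

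We write $\mathcal H_t$ for this information. An online rule may be centralized and may know $\lambda$ and the block time distributions. All the selection rules of §2 are online.

### 3.3 Self-Sustainability

We consider swarms in steady state. The self-sustainability $A$ is the probability that every block belongs to some peer's signature.

Under uniform selection, the number of copies of a given block is Poisson with mean $U=\sum_h\rho_h h/B$. Therefore
$$e^{-U}\le 1-A\le Be^{-U}. \tag{1}$$
For equal means, $U=(1-1/B)m/2$, as found in [1].

Our first bounds involve the constant
$$\kappa=1-\theta e^{-\theta},\qquad e^\theta=1+\theta+\theta^2,\qquad \theta=1.7932\ldots \tag{2}$$
The positive root is unique because $(e^\theta-1-\theta)/\theta^2$ increases from $1/2$ to infinity. Direct integration and (2) give
$$\int_0^1 ue^{\theta(1-u)}du=1,\qquad \int_0^1(1-u)e^{-\theta u}du=1-\kappa,\qquad \int_0^1\big(1+e^{-\theta}-e^{-\theta u}\big)du=\kappa. \tag{3}$$

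For general block times we need the function
$$f(u)=\inf_{0<z\le1}\,(1+z-z^u),\qquad 0\le u\le1. \tag{4}$$
For $0<u<1$, the infimum is attained at $z=u^{1/(1-u)}$ and equals $1-(1-u)u^{u/(1-u)}$. As an infimum of concave nondecreasing functions, $f$ is concave and nondecreasing. Also $f(0)=0$ and $f(1)=1$. We set
$$F=\sum_{h=0}^{B-1}\rho_h\,f(h/B). \tag{5}$$

Both bounds use a standard identity [5]. Let $\Pi$ be a Poisson process with intensity $\Lambda$. If $G\ge0$ is bounded and equals one outside a set of finite measure, then
$$E\prod_{p\in\Pi}G(p)=\exp\Big(-\int(1-G)\,d\Lambda\Big). \tag{6}$$

## 4. A Lower Bound for Every Online Rule

A rule can replace a lost copy only when some peer downloads a block. We therefore look at intervals in which the holders of a block leave, while none of the peers present at the end has downloaded anything. The key observation is that the geometric mean of the probability of this event, taken over the blocks, does not depend on the rule.

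Fix $s>0$, and consider a peer that has spent time $a$ in its current stage $h$. Let $\zeta_h(a)$ be the probability that it leaves within the next $s$ time units. Let $\phi_h(a)$ be the probability that it completes no block in that time. In steady state, the pairs $(h,a)$ of the peers present form a Poisson process. Its intensity in stage $h$ is $\nu_h(da)=\lambda P(T_h>a)\,da$, which has mass $\rho_h$.

**Lemma 4.1.** *For every online rule and every $s>0$, with the convention $0^0=1$,*
$$1-A\ \ge\ \exp\Big(-\sum_{h=0}^{B-1}\int\Big[1+\zeta_h-\zeta_h^{\,h/B}(\zeta_h+\phi_h)^{1-h/B}\Big]d\nu_h\Big). \tag{7}$$

*Proof.* For a block $x$, let $E_x$ be the event that:

1. no peer arriving in $(0,s]$ is present at time $s$;
2. every peer holding $x$ at time $0$ has left by time $s$;
3. every other peer present at time $0$ either leaves or completes no block in $(0,s]$.

On $E_x$, block $x$ is missing at time $s$, whatever the rule does.

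The peers excluded by the first condition are Poisson in number and independent of $\mathcal H_0$. Their mean number $M$ is $m$ minus the mean number of peers present at both $0$ and $s$. This is also the mean number of peers present at $0$ and gone by $s$, so $M=\sum_h\int\zeta_h\,d\nu_h$.

Index the peers present at time $0$ by $i$, with stages $h_i$ and probabilities $\zeta_i,\phi_i$. Given $\mathcal H_0$, their remaining block times are independent of each other and of later arrivals. Hence
$$P(E_x\mid\mathcal H_0)=e^{-M}\prod_{i\text{ holds }x}\zeta_i\prod_{i\text{ lacks }x}(\zeta_i+\phi_i).$$
The largest of these $B$ numbers is at least their geometric mean. Since peer $i$ holds exactly $h_i$ blocks,
$$P\Big(\bigcup_xE_x\,\Big|\,\mathcal H_0\Big)\ \ge\ e^{-M}\prod_i\zeta_i^{\,h_i/B}(\zeta_i+\phi_i)^{1-h_i/B}.$$
Taking expectations and applying (6) gives (7). $\square$

We now apply the lemma to peers that download steadily but occasionally pause for a long, memoryless time.

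**Theorem 4.1 (Limit of Online Selection).** *Let $B\ge2$.*

*(a) For every $\tau>0$ there is a distribution with mean $\tau$ such that, for homogeneous block times with this distribution, every online rule satisfies*
$$1-A\ge e^{-\kappa m}\qquad\text{for all }\lambda>0 .$$

*(b) For all means $\tau_0,\dots,\tau_{B-1}$ and every $\varepsilon>0$, there are block time distributions with these means under which every online rule satisfies*
$$1-A\ge e^{-F-\varepsilon m}\qquad\text{for all }\lambda>0 .$$

*Proof.* Fix $\alpha,z_0,\dots,z_{B-1}\in(0,1)$. For large $s$, put
$$\beta_h=\frac1s\log\frac1{1-z_h},\qquad q_h=(1-\alpha)\tau_h\beta_h<1 .$$
Let $T_h$ equal $\alpha\tau_h$ plus, with probability $q_h$, an exponential pause of rate $\beta_h$. Then $E[T_h]=\tau_h$.

The integrand in (7) never exceeds one, because $\zeta^u(\zeta+\phi)^{1-u}\ge\zeta$. We use this bound for $a\le\alpha\tau_h$, a set of $\nu_h$-measure $\alpha\rho_h$.

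The remaining mass $(1-\alpha)\rho_h$ consists of paused peers, for which $\phi_h=1-z_h$. A paused peer leaves within time $s$ if its pause ends within time $s-\sum_j\tau_j$ and it never pauses again. Thus
$$\Big(1-\sum_jq_j\Big)\Big(1-e^{-\beta_h(s-\sum_j\tau_j)}\Big)\ \le\ \zeta_h\ \le\ z_h ,$$
and $\zeta_h\to z_h$ as $s\to\infty$. Lemma 4.1 now gives
$$-\log(1-A)\ \le\ \sum_h\rho_h\Big[\alpha+(1-\alpha)\big(1+z_h-z_h^{h/B}\big)+o(1)\Big], \tag{8}$$
where the $o(1)$ term vanishes as $s\to\infty$ and depends on neither $\lambda$ nor the rule.

For (a), take $\tau_h=\tau$ and $z_h=e^{-\theta}$ for all $h$, so that the block times are homogeneous. The function $1+e^{-\theta}-e^{-\theta u}$ is strictly increasing. Its average over $u=0,1/B,\dots,(B-1)/B$ is therefore strictly below its integral, which is $\kappa$ by (3). Choosing $\alpha$ small and then $s$ large makes the right side of (8) at most $\kappa m$.

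For (b), take $z_0=\alpha$, and for $h\ge1$ let $z_h$ be the minimizer in (4) at $u=h/B$. The right side of (8) is then at most $F+(2\alpha+o(1))m$. Choose $\alpha<\varepsilon/2$ and $s$ large. $\square$

## 5. A Selection Rule That Attains the Bound

### 5.1 Description of the Rule

Our rule spends a small share of the downloads on rare parts of the file and the rest on a private random order. Rarity is computed only from copies that the private orders guarantee. As a result, earlier decisions of the rule never feed back into its measure of rarity.

The parameters are an integer $k\ge5$ with $k^4\le B$, and weights $w_0,\dots,w_{k-1}\ge0$. Put
$$K=k^3,\qquad \ell=\lceil B/K\rceil,\qquad L=\lceil B/k\rceil,\qquad v_r=r(k^2-2k),\qquad u_r=v_r/K .$$
Split the file into $K$ nonempty *segments* of at most $\ell$ blocks each. The rule is as follows.

1. On arrival, a peer draws a uniform *private order* of the segments and an independent uniform *offset* $o\in\{0,\dots,L-1\}$. It is in *round* $r$, for $0\le r<k$, while it is present and its stage satisfies $o+rL\le h<o+(r+1)L$.
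2. A peer in round $r$ *declares* the first $v_r$ segments of its private order. It adds $w_r$ to the *score* of each of them for as long as it stays in that round.
3. On entering a round, a peer receives from the tracker a *list* of the $k$ segments with the lowest scores. Its own contribution is omitted from the scores, and ties are broken by index.
4. In each round, the peer first downloads the blocks it lacks from the listed segments. Every other download, including those before round $0$, takes a missing block from the first incomplete segment in its private order.

A peer holds every segment that it declares. Indeed, $B\ge k^4$ gives
$$\frac L\ell\ \ge\ \frac{k^2}{1+1/k}\ \ge\ k^2-k. \tag{9}$$
Each finished round therefore contains at least $L-k\ell\ge(k^2-2k)\ell$ downloads in the private order. After $r$ rounds, these suffice to complete the first $v_r$ segments.

The scores depend only on the current stages and the private draws. Hence the rule is well defined, online and stationary. It uses neither $\lambda$ nor the block time distributions.

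### 5.2 Self-Sustainability of the Rule

Suppose that a segment is incomplete at every peer. Then it was absent from the latest list that a surviving peer has finished downloading, so its score at that time was not among the lowest. Since then, all the peers that declared it have left, and no surviving peer has finished a newer list. The next lemma bounds the probability of this combination.

Let $m_r$ be the mean number of peers in round $r$. Define $\xi_r(s)\in[0,1]$ so that $m_r\xi_r(s)$ is the mean number of peers that are in round $r$ at time $-s$ but not at time $0$. Let
$$a_r=u_re^{w_r(1-u_r)},\qquad b_r=(1-u_r)e^{-w_ru_r},\qquad \eta_r=\exp\Big(\frac{w_r}K+\frac{w_r^2}{8k}\Big).$$

**Lemma 5.1.** *For all block time distributions, the rule of §5.1 satisfies*
$$1-A\le(1+m)K^{k+1}\exp\Big(-\Gamma+\frac m{k-1}\Big),$$
*where*
$$\Gamma=\min\Big\{\sum_rm_r,\ \ \inf_{s>0}\sum_rm_r\big[1-\eta_rb_r+\xi_r(s)(1-\eta_ra_r)\big]\Big\}. \tag{10}$$

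The proof is in Appendix A.

Beyond their means, the unknown distributions enter (10) only through the turnover $\xi_r(s)$. Its coefficient is close to $1-a_r$, and we choose the weights to cancel it.

With homogeneous block times, all full rounds have the same turnover, so the $a_r$ need only average to one. By (3), the constant weight $\theta$ achieves this. In general we make $a_r=1$ in every round $r\ge1$, by taking
$$w_0=0,\qquad w_r=\frac{\log(1/u_r)}{1-u_r}\quad(1\le r<k). \tag{11}$$
The terms that remain are the exponents of Theorem 4.1.

**Theorem 5.1 (Attainability).** *There is an absolute constant $C$ such that the following holds for all $k\ge5$, $B\ge k^4$ and $\lambda>0$, with $\varepsilon_k=C(\log k)^2/k$.*

*(a) With equal positive weights, and homogeneous block times of any distribution,*
$$1-A\le(1+m)\,k^{3k+3}\,e^{-(\kappa-\varepsilon_k)m}.$$

*(b) With the weights (11), and any block time distributions,*
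$$1-A\le(1+m)\,k^{3k+3}\,e^{-F+\varepsilon_km}.$$

Appendix B derives the theorem from Lemma 5.1. When $B$ and $m$ both tend to infinity, at any relative speed, we can let $k$ grow slowly enough that $k^4\le B$ and $k\log k=o(m)$. Theorems 4.1 and 5.1 then agree up to a factor $e^{o(m)}$.

## 6. Analysis of the Bounds

### 6.1 Minimum Coverage to Guarantee Self-Sustainability

Say that a coverage $m_0$ *guarantees* level $1-\delta$ if some online rule has $A\ge1-\delta$ for all $m\ge m_0$ and all homogeneous block times. Let $m^\star(B,\delta)$ be the infimum of such $m_0$.

**Corollary 6.1.** *For all $B\ge2$ and $0<\delta<1$, we have $m^\star(B,\delta)\ge\kappa^{-1}\log(1/\delta)$. As $B\to\infty$ and $\delta\to0$,*
$$m^\star(B,\delta)=\big(\kappa^{-1}+o(1)\big)\log(1/\delta),\qquad \kappa^{-1}=1.425\ldots$$

*Proof.* The lower bound is Theorem 4.1(a). For fixed large $k$, Theorem 5.1(a) gives $m^\star\le(1+o(1))\log(1/\delta)/(\kappa-\varepsilon_k)$ as $\delta\to0$, uniformly over $B\ge k^4$. Now let $k\to\infty$. $\square$

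By (1), uniform selection needs $(2B/(B-1)+o(1))\log(1/\delta)$ peers for fixed $B$. For large files and very small $\delta$, the largest saving that online selection can guarantee is therefore about 29%.

### 6.2 The Impact of Coding and of Predictable Departures

The following elementary benchmark shows that the limit $\kappa$ disappears if blocks are coded or departures are predictable. Let $H$ be the total number of blocks stored by the peers. Self-sustainability requires $H\ge B$, and with an ideal code this condition is also sufficient.

**Proposition 6.1.** *If the order in which the present peers will leave is always known, some uncoded rule makes the swarm self-sustaining exactly when $H\ge B$. Moreover, if $\rho_h=\rho$ for all $h$, then*
$$P(H<B)=e^{-(B-1)\rho}\sum_{n=0}^{B-1}\binom{B-1}{n}\frac{\rho^n}{n!}\ \le\ e^{-(1-1/B)m+2\sqrt m}. \tag{12}$$

*Proof.* Let group $j$ consist of the $j$ present peers that will leave last, and let $H_j$ be the number of blocks they store. Starting from the last time the swarm was empty, we ensure that each group $j$ holds $\min(B,H_j)$ distinct blocks.

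An arrival adds an empty signature and a departure removes the largest group, so both preserve this property. When a peer completes a download, consider the largest group that contains it and has $H_j<B$. Give the peer a block that this group lacks, which is then new to every smaller group too. If there is no such group, any missing block will do.

For (12), the number of peers in positive stages is Poisson with mean $(B-1)\rho$, and their stages are independent and uniform on $\{1,\dots,B-1\}$. Exactly $\binom{B-1}{n}$ sequences of $n$ positive integers have sum below $B$. Finally, the sum in (12) is at most $\sum_n m^n/(n!)^2\le e^{2\sqrt m}$. $\square$

Thus coding, or knowledge of the departure order, needs only $(1+o(1))\log(1/\delta)$ peers as $B\to\infty$ and $\delta\to0$. Corollary 6.1 shows that the worst-case price of having neither is the factor $\kappa^{-1}$.

### 6.3 The Impact of Heterogeneous Download Times

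A peer holding half of the file contributes $1/2$ to the exponent $U$ of uniform selection, and $3/4$ to $F$. A peer holding one percent contributes $0.01$ and about $0.055$, respectively. The relative gain from adaptive selection is therefore greatest when peers spend most of their time in the early stages.

If the means are equal but the distributions may differ between stages, $F/m$ tends to $\int_0^1f(u)\,du$, which is numerically about $0.688$. Table 2 collects the limiting values.

| Setting | Exponent per peer | Coverage divided by $\log(1/\delta)$ |
|---|---|---|
| Uniform selection [1] | $1/2$ | $2$ |
| Best online rule, worst distributions with equal means | $\int_0^1f\approx0.688$ | $\approx1.45$ |
| Best online rule, worst homogeneous distribution | $\kappa\approx0.702$ | $\approx1.43$ |
| Ideal code, or known departure order | $1$ | $1$ |

*Table 2: Equal mean block times, with $m\to\infty$ and then $B\to\infty$.*

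## 7. Discussion

We now review the assumptions behind the results.

**Worst-case block times:** The exponents are optimal as guarantees over all distributions with given means. A particular distribution may allow more. For example, deterministic block times reveal the departure order, so Proposition 6.1 applies. Lemma 4.1 holds for every distribution, but we do not claim that it is always tight.

**Rare, long pauses:** In the extremal example, pauses account for almost all of the mean download time. A gap to coding appears much earlier. By (8), for any fixed $\alpha\in(0,1)$, sufficiently rare pauses that account for a share $1-\alpha$ of the mean time limit the exponent to $\alpha+(1-\alpha)\kappa<1$.

**Download times unaffected by selection:** This assumption is inherited from [1]. Our lower bound does not cover rules that delay peers or keep them as seeds, or swarms that stall because the publisher is slow.

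**Information available to peers:** The lower bound allows complete knowledge of the past, so it applies to local and global rarest first. The matching rule needs a tracker that keeps $k^3$ scores and sends each peer at most $k$ lists. We have not determined whether unmodified rarest first attains $\kappa$.

**Large files and populations:** Theorem 4.1 holds for every file size and load. Theorem 5.1 has large lower-order terms. It identifies the exponent, but it does not establish an improvement for small swarms.

## 8. Related Work

#### Availability in Swarming Systems

The closest work is [1], from which we take the model, the metric and the question of minimum coverage. It builds on an infinite-server model of availability at the level of whole files [7]. Fan, Chiu and Lui [8] model file availability in BitTorrent-like systems and propose ways to improve it. Cilibrasi et al. [9] study how long a peer-to-peer network retains all the chunks of a file. To our knowledge, no earlier work determines the best exponent that arbitrary online selection can guarantee.

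#### Selection Versus Coding

Gkantsidis and Rodriguez [4] proposed network coding for file swarming. Legout et al. [3] argued from measurements that rarest first is sufficient in practice. Niu and Li [10] analyzed how coding within segments improves availability under churn. Hajek and Zhu [11] proved an instability result that persists across piece selection policies, in a model with random contacts and a seed of limited capacity. Our population is always stable, and the separation from coding lies in the probability that a block is missing.

#### Large Deviations and Online Allocation

Alanyali and Hajek [12] studied overflow exponents of load sharing policies. We consider the opposite event, an empty resource, with peers that acquire many resources over time. Luby [13] uses the unpredictability of node failures to bound the repair traffic of storage systems, a different metric.

The averaging over blocks in Lemma 4.1 is in the spirit of the random adversary arguments of Spencer [14]. The proof of Lemma 5.1 combines a Chernoff bound with standard Poisson calculus [5]. The rule in Proposition 6.1 is a version of the familiar greedy coloring of intervals.

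## 9. Conclusion

The estimate of [1] holds for every block time distribution, and we have found how far block selection can improve it while keeping that property. For large files and homogeneous block times, the exponent rises from $1/2$ to $\kappa=0.7015\ldots$. No online rule guarantees more, and an occasional list of rare segments is enough to approach this value. Finding the optimal exponent for each given distribution remains open.

## Appendix A. Proof of Lemma 5.1

We use (6) and two further standard results.

*Mecke equation* [5, Chapter 4]. For a Poisson process $\Pi$ with intensity $\Lambda$ and any measurable $g\ge0$,
$$E\sum_{p\in\Pi}g(p,\Pi\setminus\{p\})=\int E\,g(p,\Pi)\,\Lambda(dp). \tag{13}$$

*Hoeffding's bound* [6]. Sample $k$ items without replacement from a population in which a fraction $q$ is marked. If $D$ is the number of marked items drawn, then for every real $w$,
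$$E\,e^{-wD/k}\le e^{-wq+w^2/(8k)}. \tag{14}$$

Describe a peer by its private order and its *trajectory*, which consists of its arrival time, block times and offset. The peers form a Poisson process $\Pi$ with some intensity $\Lambda$. Under $\Lambda$, the private order is uniform and independent of the trajectory.

**Step 1: settled peers.** Call a peer *settled* if, at time $0$, it is in a round and has completed at least $k\ell$ downloads in that round. A settled peer holds every segment on its current list.

For a peer in any given stage $h$, the residue $(h-o)\bmod L$ is uniform. By (9), the mean number of peers that are in a round but are not settled is therefore at most
$$\frac{mk\ell}{L}\le\frac m{k-1}. \tag{15}$$
In particular, the probability that no peer is settled is at most
$$\exp\Big(-\sum_rm_r+\frac m{k-1}\Big)\le\exp\Big(-\Gamma+\frac m{k-1}\Big). \tag{16}$$

**Step 2: the latest list.** For a segment $x$, let $N_x$ be the event that no peer holds all of $x$ at time $0$. If a block is missing, then $N_x$ occurs for its segment.

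Suppose that $N_x$ occurs and some peer is settled. Take the settled peer whose current round began last, at time $-s<0$. Its list did not contain $x$. The *other* peers therefore satisfy these conditions:

(i) the list computed from their scores at time $-s$ omits $x$;

(ii) no settled peer entered its current round after time $-s$;

(iii) no peer that is in the same round at times $-s$ and $0$ declares $x$.

Condition (iii) holds because peers hold the segments they declare.

For fixed $s$, let $E_{x,s}$ be the event that $\Pi$ satisfies (i)–(iii). The settled peers have $\Lambda$-measure at most $m$. Summing over the choice of the latest one and applying (13) gives
$$P(N_x\text{ and some peer is settled})\le m\,\sup_{s>0}P(E_{x,s}). \tag{17}$$

**Step 3: a product bound.** Fix $x$ and $s$, and let $Z_y$ be the score of segment $y$ at time $-s$. Under (i), the list is a set $S$ of $k$ segments with $x\notin S$ and
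$$\exp\Big(Z_x-\frac1k\sum_{y\in S}Z_y\Big)\ge1. \tag{18}$$

For each fixed set $S$ of $k$ segments other than $x$, define a factor $G_S(p)$ for each peer $p$:

- If $p$ violates (ii) or (iii), put $G_S(p)=0$.
- Otherwise, if $p$ is in round $r$ at time $-s$, put $G_S(p)=e^{w_r(I-D/k)}$. Here $I$ indicates that $p$ declares $x$ at that time, and $D$ counts the segments of $S$ that it declares.
- In all other cases, put $G_S(p)=1$.

Under (ii) and (iii), the product of these factors is the left side of (18). Thus $\mathbf 1_{E_{x,s}}\le\sum_S\prod_pG_S(p)$. Each $G_S$ is bounded and equals one for peers absent at both $-s$ and $0$. By (6),
$$P(E_{x,s})\le\sum_S\exp\Big(-\int(1-G_S)\,d\Lambda\Big). \tag{19}$$

**Step 4: averaging over the private order.** Consider a peer in round $r$ at time $-s$. It has $I=1$ with probability $u_r$. Given $I$, its declared segments other than $x$ form a uniform subset of the remaining $K-1$ segments, of relative size
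$$\frac{v_r-I}{K-1}\ge u_r-\frac1K .$$
So (14) gives $E[e^{-w_rD/k}\mid I]\le\eta_re^{-w_ru_r}$. Consequently,
$$E\big[e^{w_r(I-D/k)};I=1\big]\le\eta_ra_r,\qquad E\big[e^{w_r(I-D/k)};I=0\big]\le\eta_rb_r. \tag{20}$$
Note also that $a_r+b_r=E\,e^{w_r(I-u_r)}\ge1$, by Jensen's inequality.

**Step 5: averaging over trajectories.** Define three kinds of sets of trajectories:

- $P_r$: in round $r$ at both times $-s$ and $0$;
- $Q_r$: in round $r$ at time $-s$ but not at time $0$;
- $R$: settled, with the current round entered after time $-s$.

The sets $P_r$ and $Q_r$, over all $r$, are pairwise disjoint. The set $R$ is disjoint from every $P_r$, but it may meet the $Q_r$.

Let $\overline G$ be the average of $G_S$ over the private order. We claim that
$$1-\overline G\ \ge\ \mathbf 1_R+\sum_r\mathbf 1_{P_r}(1-\eta_rb_r)+\sum_r\mathbf 1_{Q_r}\big(1-\eta_r(a_r+b_r)\big). \tag{21}$$
Outside $R$ this follows from (20), since a peer in $P_r$ has $G_S=0$ when $I=1$. On $R$ the left side equals one. The right side is at most one there, because $\eta_r(a_r+b_r)\ge1$.

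By definition, $\Lambda(P_r)=m_r(1-\xi_r(s))$ and $\Lambda(Q_r)=m_r\xi_r(s)$. By stationarity, the peers in round $r$ at time $0$ that entered it after $-s$ have measure $m_r-\Lambda(P_r)=m_r\xi_r(s)$. With (15), this gives
$$\Lambda(R)\ge\sum_rm_r\xi_r(s)-\frac m{k-1}.$$
Integrating (21), we obtain
$$\int(1-G_S)\,d\Lambda\ \ge\ \sum_rm_r\big[1-\eta_rb_r+\xi_r(s)(1-\eta_ra_r)\big]-\frac m{k-1}\ \ge\ \Gamma-\frac m{k-1}.$$

There are at most $K^k$ sets $S$ in (19), and $K$ choices of $x$. Together with (16) and (17), this yields
$$1-A\le\big(1+mK^{k+1}\big)\exp\Big(-\Gamma+\frac m{k-1}\Big),$$
which proves the lemma. $\square$

## Appendix B. Proof of Theorem 5.1

All implied constants below are absolute. In part (a), the lists do not depend on the common value of the weights, so we take $w_r=\theta$.

In part (b), $u_r=r(k-2)/k^2\ge1/(2k)$ for $r\ge1$. The inequality $u\log(1/u)\le1-u$ then gives
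$$w_r\le1+\log(1/u_r)\le1+\log(2k).$$

In both parts, therefore, $\eta_r=1+O((\log k)^2/k)$. The numbers $a_r$ and $b_r$ are bounded by an absolute constant, and $\sum_rm_r\le m$. Hence
$$\Gamma\ \ge\ \min\Big\{\sum_rm_r,\ \inf_{s>0}J(s)\Big\}-O\Big(\frac{m(\log k)^2}k\Big), \tag{22}$$
where
$$J(s)=\sum_rm_r\big[1-b_r+\xi_r(s)(1-a_r)\big].$$

**Part (a).** For $r\le k-3$ and every offset,
$$o+(r+1)L\le(k-1)L\le B .$$
Such a round contains exactly $L$ stages, so its duration $Y$ is a sum of $L$ independent block times with the common distribution. It follows that
$$m_r=\frac{Lm}B=\frac mk\big(1+O(1/k)\big),\qquad m_r\big(1-\xi_r(s)\big)=\lambda E\big[(Y-s)^+\big].$$
Thus $\xi_r(s)$ has the same value for all $r\le k-3$. The last two rounds have $m_r\le Lm/B$, and contribute $O(m/k)$ to $J(s)$.

Now $u_r=r/k+O(1/k)$, and the functions $ue^{\theta(1-u)}$ and $(1-u)e^{-\theta u}$ are Lipschitz on $[0,1]$. By (3), with sums over $r\le k-3$,
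$$\sum m_r=m+O(m/k),\qquad \sum m_ra_r=m+O(m/k),\qquad \sum m_rb_r=(1-\kappa)m+O(m/k).$$
The common turnover therefore has coefficient $O(m/k)$. So $J(s)=\kappa m+O(m/k)$, uniformly in $s$ and in the distribution. Substituting into (22) and Lemma 5.1 proves (a).

**Part (b).** The weights (11) give $a_r=1$ for $r\ge1$, while $a_0=0$. They also give $1-b_r=f(u_r)$ for every $r$. Since $f\le1$, both terms in the minimum in (22) are at least $\sum_rm_rf(u_r)$.

It remains to compare this sum with $F$. A peer in stage $h$ and round $r$ has $h<(r+2)L$. Using $B\ge k^4$ and $u_r\ge(r-2)/k$, we get
$$\frac hB\le\frac{r+3}k\le u_r+\frac5k .$$
The function $f$ is concave and nondecreasing with $f(0)=0$, so $f(h/B)\le f(u_r)+f(5/k)$. A peer that has not reached round $0$ has $h/B<1/k$, so $f(h/B)\le f(5/k)$.

Summing over the peers present and taking expectations,
$$F\le\sum_rm_rf(u_r)+m\,f(5/k).$$
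Finally, choosing $z=u$ in (4) shows that $f(u)\le u+u\log(1/u)$, so $f(5/k)=O((\log k)/k)$. Substituting into (22) and Lemma 5.1 proves (b). $\square$
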